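\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sign}{sign}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title{On the number of fixed facet normals needed for an invariant
approximation of the infinite time reachable set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many facet normals are needed to enclose the infinite time
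reachable set of a linear control system in an invariant polytope, if the
normals are chosen knowing only a bound $\|C^k\|\le K\ell^k$ for the system
matrix. In fixed dimension $d$, for $1/2\le\ell<1$ and $K$ bounded away from
one, the answer has order $(K/\sqrt{1-\ell})^{d-1}$. Beyond this threshold,
the best worst-case error achievable with $N$ normals has order
$K^2(1-\ell)^{-3/2}N^{-1/(d-1)}$. For $K=1$, $\ell\le1/\sqrt2$ and
$d\to\infty$, the threshold is $(1-\ell^2)^{-d/2+o(d)}$.
\end{abstract}

\section{Introduction}

The infinite time reachable set of a strictly stable linear system is its
smallest compact invariant set, see \cite{Kolmanovsky}, and there are several
ways to enclose it in an invariant polytope. In \cite{Rakovic05}, the facets
are generated by the dynamics. In \cite{Rakovic13}, the normals are
prescribed and the smallest invariant polytope is found by iteration, while
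\cite{Trodden} obtains it from one linear program. The last two papers assume
that the normals admit an invariant polytope. Families of polytopes that are
designed once and reused for many systems are constructed in \cite{Houska26},
and \cite{Houska24} surveys the field. In the plane, a rotation damped by a
factor $\ell$ may require invariant polygons with about $(1-\ell)^{-1/2}$
edges, see \cite{Dmitriev} and the recent account \cite{Verbeken}.

\medskip

Ernst, Gr\"une and Rieger \cite{EGR} give an a priori condition on the
normals. It involves the system matrix $C\in\R^{d\times d}$ only through two
numbers $\ell<1$ and $K\ge1$ with $\|C^k\|\le K\ell^k$, so one set of normals
serves a whole class of systems. The condition requires the number $N$ of
normals to be at least of order $(K/(1-\ell))^{d-1}$, and the resulting a
priori error bound is at best of order $K^2(1-\ell)^{-2}N^{-1/(d-1)}$. How
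many normals does such a class really need, and how accurate can they be? We
are not aware of earlier work on this question.

\medskip

We show that the correct orders are
\[\Big(\frac{K}{\sqrt{1-\ell}}\Big)^{d-1}\quad\text{and}\quad
\frac{K^2}{(1-\ell)^{3/2}}\,N^{-1/(d-1)},\]
uniformly in $\ell\ge1/2$ and $K\ge K_0>1$, see Theorem \ref{main}. With
fewer normals, however they are placed, some system of the class has no
invariant polytope at all. This happens even for systems whose reachable set
is itself a polytope with a bounded number of facets, so the cost comes
entirely from fixing the normals in advance. For $K=1$ and $\ell\le1/\sqrt2$,
Theorem \ref{high} gives the exact exponential growth of the threshold with
the dimension.

\medskip

For the upper bounds, we round the adjoint trajectory to the available normals
at random and without bias. This rounding is used for vector compression in
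\cite{Safaryan}, and the analysis of a monotone scheme through a Markov chain
is known from the upwind scheme, see \cite{Delarue}.

\medskip

The lower bounds are the main work, because the normals may be very unevenly
spread and the offsets are tuned to the system. We test them against random
conjugates of a damped rotation of finite order. An invariant polytope nearly
agrees with its rotated copies, and this forces many tuples of normals to lie
close to orbits. A random linear map moves $d+1$ directions in general
position essentially independently, which lets us count these tuples whatever
the shape of the facets. Orbits near an invariant subspace are almost
degenerate, and we treat them one scale at a time.

\section{Setting and Notation}

Let $d\ge2$ and $n:=d-1$. A system is a pair $(C,V)$ of a matrix
$C\in\R^{d\times d}$ with spectral radius less than one and a nonempty compact
convex set $V\subset\R^d$. It represents the dynamics
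\[x_{k+1}=Cx_k+v_k,\quad v_k\in V,\]
whose infinite time reachable set is $X^*=\sum_{k\ge0}C^kV$. A set $Q$ is
invariant if $CQ+V\subset Q$. Every nonempty compact invariant set contains
$X^*$, see Proposition 5 in \cite{EGR}.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\dist_H$
for the Hausdorff distance, $\sigma_X(p):=\max_{x\in X}p^Tx$ and
$\|X\|:=\max_{x\in X}\|x\|$. The unit sphere $\Sp\subset\R^d$ carries surface
measure, and $[y]:=y/\|y\|$. The number $\|y_1\wedge\dots\wedge y_m\|$ is the
$m$-dimensional volume of the parallelepiped spanned by $y_1,\dots,y_m$.

A facet matrix is a matrix $A\in\R^{N\times d}$ with distinct unit rows
$a_1^T,\dots,a_N^T$ whose covering angle $\theta_A$, given by
\[\cos\theta_A:=\min_{x\in\Sp}\max_ia_i^Tx,\]
is less than $\pi/2$. We put $h_A:=\tan\theta_A$. As in \cite{EGR}, the
nonempty polytopes $Q_{A,b}:=\{x:Ax\le b\}$ form the space $\mc G_A$. If some
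of them are invariant, their intersection is the smallest invariant polytope
$Q_{A,b^*}\in\mc G_A$, and we set
\[\err_A(C,V):=\dist_H(Q_{A,b^*},X^*).\]
Otherwise, we set $\err_A(C,V):=\infty$.

For $\ell\in(0,1)$ and $K\ge1$, let $\mc S(\ell,K)$ be the class of all
systems with $\|V\|\le1$ and $\|C^k\|\le K\ell^k$ for all $k\ge0$. The latter
condition holds if and only if $\|C\|_\ell\le\ell$ for some norm with
$\|x\|\le\|x\|_\ell\le K\|x\|$, as the choice
$\|x\|_\ell=\sup_k\ell^{-k}\|C^kx\|$ shows. Thus $K$ is the product
$c_{2,\ell}c_{\ell,2}$ of \cite{EGR}. We study
\[\mc E_N(\ell,K):=\inf_A\ \sup_{(C,V)\in\mc S(\ell,K)}\err_A(C,V),\]
where $A$ ranges over the facet matrices with at most $N$ rows.

We fix $K_0>1$. Unless stated otherwise, constants are positive and depend
only on $d$ and $K_0$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote
one-sided and two-sided inequalities up to such constants.

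\section{Preliminaries and auxiliary results}

Convex functions that are close to each other have close gradients at most
points. We need this familiar fact together with a bound on the set where the
gradients take prescribed values.

\begin{lemma}\label{cells}
Let $B\subset\R^d$ be a ball of radius $r$, and let $2B$ be the concentric
open ball of radius $2r$. Let $\bar y\in\R^d$, $\rho>0$ and $0<\delta\le r^2$.
Suppose that $f_0,\dots,f_{q-1}:2B\to\R$ are convex, with
$|f_i-f_j|\le\rho\delta$ everywhere and $\|\nabla f_j-\bar y\|\le\rho$ almost
everywhere. The following statements hold with constants depending on $d$,
$q$ and $r$.
\begin{itemize}
\item[a)] There is a set $X\subset B$ with $\vol X\ge\frac12\vol B$ on which
all $f_j$ are differentiable and
$\|\nabla f_i-\nabla f_j\|\lesssim\rho\sqrt\delta$.
\item[b)] If $I$ is a set of $m\le d$ indices and $\frac12\le\|y_j\|\le2$ for
$j\in I$, then
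\[\vol\{x\in B:\nabla f_j(x)=y_j\ \forall\,j\in I\}
\lesssim\frac{(\rho\delta)^{m-1}}{\|\bigwedge_{j\in I}[y_j]\|}.\]
\end{itemize}
\end{lemma}

\begin{proof}
a) Let $e$ be a coordinate vector and $\tau:=\sqrt\delta$. For almost every
$x\in B$, convexity gives
\[\partial_ef_i(x)\le\tau^{-1}\big(f_i(x+\tau e)-f_i(x)\big)
\le\partial_ef_j(x+\tau e)+2\rho\tau.\]
The function $\partial_ef_j(x+\tau e)-\partial_ef_j(x)$ is nonnegative, and
its integral over a chord of $B$ parallel to $e$ is at most $2\rho\tau$. Hence
the positive part of $\partial_ef_i-\partial_ef_j$ has integral
$\lesssim\rho\tau$ over $B$. Sum over $e$, $i$ and $j$ and apply Markov's
inequality.

b) On the set in question, each $f_j$ agrees with its supporting affine
function of slope $y_j$. Fix $i\in I$. On this set, the $m-1$ linear forms
$(y_j-y_i)^Tx$ with $j\ne i$ therefore vary by at most $2\rho\delta$, and
$y_i^Tx$ varies by at most $4r$. The map to $\R^m$ given by these forms has
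Jacobian $\|\bigwedge_{j\in I}y_j\|$, and its fibers in $B$ have bounded
volume.
\end{proof}

To average the bound from part b), let $0<\eta\le1$. For a tuple
$u=(u_j)_{j\in I}$ of $m\le d$ unit vectors, we define
\[\omega_I(u):=\frac{\eta^{m-1}}{\|\bigwedge_{j\in I}u_j\|}.\]
If the tuple has diameter at most $\eta$, then $\omega_I(u)\ge1$. For a tuple
indexed by a set $J$ with $d+1$ elements, we define
\[\omega_*:=\big(\min_I\omega_I\big)\big(\max_I\omega_I\big)^{1/6},\]
where $I$ ranges over the subsets of $J$ with $d$ elements. Finally,
$\chi_{z,s}$ is the indicator function of the tuples of diameter at most
$\eta$ whose entries lie within distance $s$ of $z\in\Sp$.

\begin{lemma}\label{integrals}
The following statements hold.
\begin{itemize}
\item[a)] Let $0\le\beta<d-m+1$ be a constant. If one entry of $u$ is fixed
and the others range over the points within distance $\eta$ of it, then
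$\int\omega_I^\beta\lesssim\eta^{n(m-1)}$.
\item[b)] We have $\int_{\Sp^J}\omega_*\chi_{z,s}\lesssim s^n\eta^{nd}$.
\end{itemize}
\end{lemma}

\begin{proof}
For $k\le k'$, the function $\|v_1\wedge\dots\wedge v_k\|^{-\beta}$ is locally
integrable on $(\R^{k'})^k$ if $0\le\beta<k'-k+1$. Indeed, the volume is the
product of the distances from $v_i$ to the span of $v_1,\dots,v_{i-1}$, and
these spans have codimension at least $k'-k+1$.

a) Let $u_i$ be the fixed entry, and let $\eta v_j$ be the orthogonal
projection of $u_j$ to $u_i^\perp$. Then $\|v_j\|\le1$,
$du_j\lesssim\eta^ndv_j$ and $\omega_I=\|\bigwedge_{j\ne i}v_j\|^{-1}$. Apply
the above with $k=m-1$ and $k'=n$.

b) Fix one entry and use the same coordinates. The $v_j$ form an
$n\times(n+1)$ matrix whose maximal minors are at most $1/\min_I\omega_I$ in
modulus. By the Cauchy--Binet formula and the above, applied to the $n$ rows
of this matrix, we get
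$\int(\min_I\omega_I)^{3/2}\chi_{z,s}\lesssim s^n\eta^{nd}$. Part a) with
$\beta=1/2$ gives the same bound for $(\max_I\omega_I)^{1/2}$. Now use
H\"older's inequality with exponents $3/2$ and $3$.
\end{proof}

The next lemma quantifies the classical fact that a projective map can be
prescribed on $d+1$ points in general position. From now on, $G$ is uniformly
distributed in the operator norm unit ball of $\R^{d\times d}$.

\begin{lemma}\label{frame}
Suppose that any $d$ of the vectors $y_0,\dots,y_d\in\Sp$ are linearly
independent, and let $\gamma:=\Id+sG$ with $0<s\le1/2$. Then the tuple
$([\gamma y_0],\dots,[\gamma y_d])$ has a density which, at the point $u$, is
\[\lesssim\frac{s^{-n(d+1)}}{D_0\cdots D_d},\quad\text{where}\quad
D_j:=|\det(u_i)_{i\ne j}|.\]
\end{lemma}

\begin{proof}
Write $y_0=\sum_{j=1}^d\lambda_jy_j$, where all $\lambda_j\ne0$, and let $Y$
be the matrix with columns $\lambda_j\gamma y_j$. The law of $\gamma$ is
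bounded by a constant times $s^{-d^2}$ times the bi-invariant Haar measure
$|\det Y|^{-d}dY$, and hence so is the law of $Y$. With $u_j=[\gamma y_j]$,
the columns of $Y$ are $\mu_ju_j$, where $\mu_j$ has the sign of $\lambda_j$.
For $v:=\gamma y_0=\sum_j\mu_ju_j$, we have $dv=D_0\,d\mu$, and Cramer's rule
gives $|\mu_j|=\|v\|D_j/D_0$. Polar coordinates yield
\[\frac{dY}{|\det Y|^d}
=\frac{d\mu\,du_1\cdots du_d}{D_0^d\,|\mu_1\cdots\mu_d|}
=\frac{d\|v\|}{\|v\|}\,\frac{du_0\cdots du_d}{D_0\cdots D_d}.\]
Integrate over $\|v\|\in[1-s,1+s]$ and use $d^2-1=n(d+1)$.
\end{proof}

\section{Approximation of $X^*$ via random rounding}

The errors of an unbiased rounding add up in mean square. This leads to a
condition in which the covering angle enters quadratically.

\begin{theorem}\label{upper}
Let $(C,V)\in\mc S(\ell,K)$, and let $A$ be a facet matrix with
\[\mu:=\ell\sqrt{1+K^2h_A^2}<1.\]
Then $\mc G_A$ contains an invariant polytope, and
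\[\err_A(C,V)\le\frac{K^2h_A}{(1-\mu)^{3/2}}.\]
\end{theorem}

\begin{proof}
The convex hull of the $a_i$ contains the ball of radius $\cos\theta_A$. For
every $p\in\Sp$, choose a probability vector $\pi(p)$ with
$\sum_i\pi_i(p)a_i=p\cos\theta_A$. We round $p\ne0$ to the vector
$\xi=\|p\|a_i/\cos\theta_A$ with probability $\pi_i([p])$, and we round $0$ to
$0$. Then $\E\xi=p$ and $\E\|\xi-p\|^2=h_A^2\|p\|^2$.

Starting from $p_0=p$, let $\xi_k$ be a rounding of $p_k$, and let
$p_{k+1}:=C^T\xi_k$. Then
\[p_k=(C^T)^kp+\sum_{j<k}(C^T)^{k-j}(\xi_j-p_j),\]
and the terms of the sum are martingale differences. For $p\in\Sp$, the
numbers $m_k:=\ell^{-2k}\E\|p_k\|^2$ thus satisfy
$m_k\le K^2+K^2h_A^2\sum_{j<k}m_j$, and induction gives
$\E\|p_k\|^2\le K^2\mu^{2k}$. Consequently,
\[\E\|\xi_k-(C^T)^kp\|^2
\le\sum_{j\le k}K^2\ell^{2(k-j)}h_A^2\,\E\|p_j\|^2
\le(k+1)K^4h_A^2\mu^{2k}.\]
Consider the positively homogeneous function
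$\phi(p):=\sum_{k\ge0}\E\sigma_V(\xi_k)$. We have
$\sigma_{X^*}(p)=\sum_k\sigma_V((C^T)^kp)$, and $\sigma_V$ is convex and
1-Lipschitz. For $p\in\Sp$, the inequalities of Jensen and Cauchy--Schwarz
give
\begin{equation}\label{phi}
0\le\phi(p)-\sigma_{X^*}(p)\le K^2h_A\sum_{k\ge0}\sqrt{k+1}\,\mu^k
\le\frac{K^2h_A}{(1-\mu)^{3/2}}.
\end{equation}

Set $b_i:=\sigma_V(a_i)+\phi(C^Ta_i)$. Then $b_i\ge\sigma_{X^*}(a_i)$, so
$X^*\subset Q_{A,b}$. For $p\in\Sp$, conditioning on $\xi_0$ shows that
$\phi(p)=\sum_i\pi_i(p)b_i/\cos\theta_A$, and hence $\sigma_{Q_{A,b}}\le\phi$.
It follows that $\sigma_{Q_{A,b}}(C^Ta_i)+\sigma_V(a_i)\le b_i$ for all $i$.
So $Q_{A,b}$ is invariant, and \eqref{phi} bounds its distance from $X^*$.
\end{proof}

\begin{remark}
The condition $\mu<1$ reads $h_A<\sqrt{1-\ell^2}/(K\ell)$. Assumption 2 in
\cite{EGR} is $\kappa_A<(1-\ell)/(K\ell)$, and Propositions 5 and 7 there give
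\[\err_A(C,V)\le\frac{K^2\kappa_A}{(1-\ell)(1-\ell-K\ell\kappa_A)}.\]
Here $\kappa_A$ is a number such that the smallest element of $\mc G_A$
containing a compact convex set $X$ lies within distance $\kappa_A\|X\|$ of
$X$. We have $\kappa_A\ge h_A\gtrsim N^{-1/n}$. Indeed, if $x$ attains the
minimum defining $\theta_A$ and $X$ is the unit ball of $x^\perp$, then this
element contains $h_Ax$. The second inequality holds because $N$ caps of angle
$\theta_A$ cover $\Sp$. In particular, the assumption of \cite{EGR} implies
$\mu<1$.
\end{remark}

\section{Euclidean contractions in high dimension}

For $K=1$, Theorem \ref{upper} only asks for $\cos\theta_A>\ell$. Under this
condition, one polytope with equal offsets is invariant for all systems at
once. We show that for moderate $\ell$, adapting the offsets to the system
saves nothing on the exponential scale.

\begin{theorem}\label{high}
Let $0<\ell\le1/\sqrt2$. Let $N(d,\ell)$ be the least number of rows of a
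facet matrix $A$ such that every system in $\mc S(\ell,1)$ has an invariant
polytope in $\mc G_A$. Then
\[\lim_{d\to\infty}N(d,\ell)^{1/d}=(1-\ell^2)^{-1/2}.\]
\end{theorem}

\begin{proof}
For fixed $\theta\in(0,\pi/2)$, the sphere can be covered by
$(\sin\theta)^{-d+o(d)}$ caps of angle $\theta$, see \cite{Wyner}. Theorem
\ref{upper} gives the upper bound as $\theta\nearrow\arccos\ell$.

For the lower bound, let $A$ be such a matrix with $N$ rows. Fix $m\ge2$, let
$d>2m$, and put $s:=d/2-m$. For an orthogonal matrix $U$ and a subspace $W$
with basis $x_1,\dots,x_k$, where $k\le m$, the number
\[D(W):=\frac{\|x_1\wedge Ux_1\wedge\dots\wedge x_k\wedge Ux_k\|^2}
{\|x_1\wedge\dots\wedge x_k\|^4}\]
does not depend on the basis. If $U$ is Haar distributed, then $D(W)$ has the
law of $\det(G_2^TG_2)/\det(G_1^TG_1+G_2^TG_2)$ for independent standard
Gaussian matrices $G_1\in\R^{k\times k}$ and $G_2\in\R^{(d-k)\times k}$. This
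is Wilks' statistic. It is distributed as a product of $k$ independent beta
variables with parameters $a=(d-k-i+1)/2$ and $b=k/2$, where $i=1,\dots,k$,
see Section 8.4 in \cite{Anderson}. Since $a-s\ge1/2$, each factor has a
moment of order $-s$ equal to
\[\frac{\Gamma(a-s)}{\Gamma(a-s+b)}\,\frac{\Gamma(a+b)}{\Gamma(a)}
\le3d^{m/2}.\]
By Markov's inequality and $\sum_{k\ge1}3^{-k}<1$, there is a matrix $U$ with
\begin{equation}\label{wilks}
D(W)^{-s}\le(9d^{m/2}N)^{\dim W}
\end{equation}
for every subspace $W$ spanned by at most $m$ of the $a_i$.

Let $C:=\ell U^T$, let $V$ be the unit ball, and let $Q_{A,b}$ be invariant.
Then $b>0$, and the polar polytope $Y=\conv\{a_i/b_i\}$ satisfies
$\ell UY\subset Y$. We choose vertices $y_1,\dots,y_m$ of $Y$, starting with
one of maximal norm. Let $W_k$ be the span of $y_1,\dots,y_k$, and put
\[\rho_k:=\dist(y_k,W_{k-1}),\quad r_k:=\dist(Uy_k,W_k).\]
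By \eqref{wilks}, we have $r_k>0$. Let $e_k$ be the normalized component of
$Uy_k$ orthogonal to $W_k$. Since $\ell Uy_k\in Y$, we can choose a vertex
$y_{k+1}$ with $e_k^Ty_{k+1}\ge\ell r_k$. Then $y_{k+1}\notin W_k$, and since
$e_k\in W_k+UW_k$, we have
\[\dist(y_{k+1},W_k+UW_k)^2\le\rho_{k+1}^2-\ell^2r_k^2.\]
Moreover, $\dist(Uy_k,W_k+UW_{k-1})\le\min\{r_k,\rho_k\}$. Set
$\alpha:=\ell^2/(1-\ell^2)\le1$ and $t_k:=r_k^2/\rho_{k+1}^2$. Gram--Schmidt
orthogonalization of $y_1,Uy_1,\dots,y_m,Uy_m$ gives
\[D(W_m)\le\prod_{k<m}(1-\ell^2t_k)\Big(\frac{r_k}{\rho_k}\Big)^{2\alpha}
=\Big(\frac{\rho_m}{\rho_1}\Big)^{2\alpha}\prod_{k<m}(1-\ell^2t_k)t_k^\alpha
\le(1-\ell^2)^{m-1},\]
because $\rho_m\le\rho_1$ and $(1-\ell^2t)t^\alpha$ is maximal at $t=1$. Now
\eqref{wilks} implies
\[9d^{m/2}N\ge(1-\ell^2)^{-(1-1/m)(d/2-m)}.\]
Take $d$-th roots, let $d\to\infty$, and then let $m\to\infty$.
\end{proof}

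\section{A family of test systems}

We return to fixed dimension. For the rest of the paper, let
$\ell\in[1/2,1)$ and $K\ge K_0$, let $A$ be a facet matrix with $N$ rows, and
put
\[\delta:=1-\ell,\quad\Lambda:=K/K_0,\quad\bar N:=N/\Lambda^n.\]
Let $q$ be the least prime with $q\ge2d$. Let $R$ be the block diagonal matrix
formed from the plane rotations by $2\pi\alpha/q$ for
$\alpha=1,\dots,\lfloor d/2\rfloor$ and, if $d$ is odd, the block $(1)$. Then
$R^q=\Id$. We call the coordinate subspaces $E_\alpha$ of this decomposition
blocks, and denote the orthogonal projections onto them by $\Pi_\alpha$.

The choice of a prime order puts the orbits of $R$ in general position.

\begin{lemma}\label{position}
Let $L$ be a sum of blocks with $\dim L=m$, and let $\zeta\in L$ satisfy
$\Pi_\alpha\zeta\ne0$ for all $E_\alpha\subset L$. Then any $m$ of the vectors
$R^j\zeta$, $j\in\Z_q$, form a basis of $L$.
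\end{lemma}

\begin{proof}
The eigenvalues of $R|_L$ are distinct $q$-th roots of unity, and all
coordinates of $\zeta$ in a complex eigenbasis are nonzero. The determinant of
the $m$ vectors is thus a nonzero multiple of a minor of
$(e^{2\pi\mathrm{i}jk/q})_{j,k\in\Z_q}$. By Chebotarev's theorem, no minor of
this matrix vanishes when $q$ is prime, see \cite{Tao}.
\end{proof}

Fix $w\in\Sp$ with $\Pi_\alpha w\ne0$ for all $\alpha$. Any $d$ of the vectors
$R^{-j}w$ form a basis, and $q\ge2d$. Hence there is a constant $c_1$ such
that every $z\in\Sp$ satisfies
\begin{equation}\label{steep}
|w^TR^jz|\ge2^qc_1\quad\text{for at least $d+1$ indices }j\in\Z_q.
\end{equation}
We call $y\in\Sp$ \emph{steep} if $|w^Ty|\ge c_1$. We will use two more small
constants $c_0$ and $\eps$, chosen in this order subject to finitely many
requirements below. For $\nu=0,\dots,d$, let
$\Omega_\nu:=\{g\in\R^{d\times d}:\|g-\Id\|\le4^\nu\eps\}$.

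Let $S:=\Id-(1-\Lambda^{-1})ww^T$. For $g$ near $\Id$ and orthogonal $U$, we
write $M:=gSU$ and $w_g:=g^{-T}w$. The \emph{test systems} are
\[C:=\ell M^TR^TM^{-T},\quad V:=[-U^Tw,U^Tw],\quad g\in\Omega_0,\
U\in\mathrm O(d).\]
They belong to $\mc S(\ell,K)$ for small $\eps$, because
$\|M\|\|M^{-1}\|\le\Lambda\frac{1+\eps}{1-\eps}\le K$. The change of
coordinates $x\mapsto M^{-T}x$ turns $C$ into $\ell R^T$, the set $V$ into
$\Lambda[-w_g,w_g]$, and the normals $a_i$ into $Ma_i$. In particular,
\begin{equation}\label{zonotope}
\sigma_{M^{-T}X^*}(y)=\frac{\Lambda}{1-\ell^q}\sum_{k=0}^{q-1}\ell^k|w_g^TR^ky|,
\end{equation}
and $0$ is an interior point of $X^*$ by Lemma \ref{position}.

For a nonnegative function $\Phi$ of $(g,U)$, or of $M$, we define
\[\langle\Phi\rangle_\nu:=\int_{\Omega_\nu}\int_{\mathrm O(d)}\Phi(g,U)\,dU\,
\frac{dg}{|\det g|^d},\]
where $dU$ is the Haar probability measure. Let $\gamma$ be a random matrix
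with $\|\gamma-\Id\|\le\eps$ whose law does not depend on $(g,U)$. Then
$\gamma^{-1}\Omega_\nu\subset\Omega_{\nu+1}$, and invariance of the measure
gives
\begin{equation}\label{transfer}
\langle\Phi\rangle_\nu\le\big\langle\E\,\Phi(\gamma g,U)\big\rangle_{\nu+1}
\quad\text{for }\nu<d.
\end{equation}
Replacing $g$ with $\gamma g$ replaces $M$ with $\gamma M$.

To count normals near an orbit, we set
\[u_{i,j}(M):=[R^{-j}Ma_i],\quad
N_j(M,z,s):=\#\{i:\|u_{i,j}(M)-z\|\le4s\}.\]
For $J\subset\Z_q$ with $d+1$ elements, let
\[W_J(M,z,s):=\prod_{j\in J}N_j(M,z,s)^{1/(d+1)}.\]
Then $W_J^m$ is the geometric mean of the products $\prod_{j\in I}N_j$ over
all $I\subset J$ with $m$ elements. For $I\subset\Z_q$ and a Borel function
$\psi:\Sp^I\to[0,\infty]$, let
\[\Sigma_I\psi(M):=\sum_{(i_j)\in\{1,\dots,N\}^I}
\psi\big((u_{i_j,j}(M))_{j\in I}\big).\]

The matrix $S$ pushes most normals away from the steep directions.

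\begin{lemma}\label{count}
If $g\in\Omega_d$, $s\le c_0$ and $R^jz$ is steep, then
\[\int N_j(M,z,s)\,dU\lesssim\bar Ns^n.\]
\end{lemma}

\begin{proof}
If $i$ is counted, and $c_0$ and $\eps$ are small, then $[SUa_i]$ lies in a
set of diameter $\lesssim s$ which does not depend on $U$ and on which
$|w^Ty|\ge c_1/2$. The chart $\tau(y):=y/(w^Ty)-w\in w^\perp$ is Lipschitz
there and satisfies $\tau(Sy)=\Lambda\tau(y)$. So $\tau(Ua_i)$ lies in a fixed
set of diameter $\lesssim s/\Lambda$. Since $Ua_i$ is uniform on $\Sp$, the
vector $\tau(Ua_i)$ has a bounded density, and this event has probability
$\lesssim(s/\Lambda)^n$.
\end{proof}

A small perturbation of $M$ moves normals near different points of an orbit
almost independently. How many points can be used depends on how many
components of the orbit are large compared with the scale $s$.

\begin{lemma}\label{perturb}
Let $L$ be a sum of blocks with $\dim L=m$. For $E_\alpha\subset L$, let
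$r_\alpha\in(0,1]$, and put $t:=\min r_\alpha$ and
$H:=\sum_{E_\alpha\subset L}r_\alpha^{-1}\Pi_\alpha$. Let $0<s\le c_0t$, and
let $z\in\Sp$ satisfy $r_\alpha/4\le\|\Pi_\alpha z\|\le r_\alpha$ for all
$E_\alpha\subset L$. Suppose that $\psi$ vanishes unless all its arguments lie
within distance $3s$ of $z$.
\begin{itemize}
\item[a)] If $I$ has $m$ elements and $\gamma:=\Id+\eps sGH$, then
\[\E\,\Sigma_I\psi(\gamma M)\lesssim s^{-nm}\prod_{j\in I}N_j(M,z,s)
\int_{\Sp^I}\psi.\]
\item[b)] If $m=d$, the set $J$ has $d+1$ elements and $\gamma:=\Id+\eps sG$,
then
\[\E\,\Sigma_J\psi(\gamma M)\lesssim t^{-d(d+1)}s^{-n(d+1)}W_J(M,z,s)^{d+1}
\int_{\Sp^J}\psi.\]
\end{itemize}
In both cases, $\|\gamma-\Id\|\le\eps$.
\end{lemma}

\begin{proof}
The matrix $H$ commutes with $R$ and satisfies $\|sH\|\le c_0$. The components
of $Hz$ in the blocks of $L$ have norms in $[1/4,1]$. By Lemma \ref{position}
and compactness, we can choose $c_0$ so small that all vectors $y_j$ with
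$\|y_j-R^jz\|\le4s$ satisfy
\begin{equation}\label{nondeg}
\|Hy_j\|\le2\sqrt d\quad\text{and}\quad
\Big\|\bigwedge_{j\in I}Hy_j\Big\|\gtrsim1\quad\text{whenever }\#I=m.
\end{equation}

We first check that only indices counted by $N_j(M,z,s)$ can contribute at
position $j$. Suppose that $y':=[\gamma Ma_i]$ lies within $3s$ of $R^jz$, and
let $y:=\gamma^{-1}y'$. In case a), we have $Hy'=(\Id+\eps sHG)Hy$, so
$\|Hy\|\le2\|Hy'\|\le4\sqrt d$ and $\|y-y'\|\le4\sqrt d\,\eps s$. In case b),
the last inequality is immediate. For small $\eps$, the vector $[y]=[Ma_i]$
therefore lies within $4s$ of $R^jz$.

It remains to estimate the contribution of one tuple $y_j=[Ma_{i_j}]$ with
$\|y_j-R^jz\|\le4s$.

a) By \eqref{nondeg}, the tuple $(GHy_j)_{j\in I}$ is bounded and has a
bounded density on $(\R^d)^m$. So $(\gamma y_j)_{j\in I}$ has density
$\lesssim s^{-dm}$, and its entries have norms in $[1-s,1+s]$. Integrating
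over the norms shows that $([\gamma y_j])_{j\in I}$ has density
$\lesssim s^{-nm}$.

b) By \eqref{nondeg}, Lemma \ref{frame} applies. At tuples which contribute to
the expectation, \eqref{nondeg} also shows that each of the $d+1$ determinants
$D_j$ is $\gtrsim1/\det H\ge t^d$.
\end{proof}

\section{Existence of invariant polytopes}

We can now bound the number of normals from below without any requirement on
the accuracy.

\begin{proposition}\label{existence}
If every test system has an invariant polytope in $\mc G_A$, then
$\bar N\delta^{n/2}\gtrsim1$.
\end{proposition}

\begin{proof}
\emph{Step 1: Normals near orbits.}
Let $Q_{A,b}$ be invariant for a test system. It contains $X^*$, so $b>0$. A
multiple of the polar of $M^{-T}Q_{A,b}$ is $Y=\conv\{y_1,\dots,y_N\}$, where
$y_i$ is a positive multiple of $Ma_i$ and a longest one, called $y^*$, has
norm one. We have $0\in Y$, and invariance gives $\ell RY\subset Y$.

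Since $\ell^jR^jy^*\in Y$ for $0\le j<q$, property \eqref{steep} shows that
some $[Ma_i]$ is steep. Cover the steep vectors by a bounded number of caps of
radius $4c_0$ with steep centers. Lemma \ref{count} then gives
$\bar N\gtrsim1$. We may therefore assume that $\delta$ is below a small
constant.

The functions $f_j:=\sigma_{R^{-j}Y}$, $j\in\Z_q$, are nonnegative and
1-Lipschitz, and they satisfy $\ell^qf_i\le f_j$. We apply Lemma \ref{cells}
with $\bar y=0$, $\rho=2q$ and the ball $B$ of radius $1/4$ about $y^*$. On
$B$, we have $x^T\nabla f_0(x)=f_0(x)\ge3/4$, so $\|\nabla f_0\|\ge3/5$. On
the set $X$ from the lemma, all gradients thus have norms in $[1/2,1]$, and
the tuple of the directions $u_j(x):=[\nabla f_j(x)]$ has diameter at most
$\eta\asymp\sqrt\delta$. We choose $\eta$ independent of $(g,U)$ and such that
$t_*:=\eta/c_0$ is a power of two. As $\delta$ is small, we have
$t_*<d^{-1/2}$.

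For $x\in X$, there are indices $i_j(x)$ with
$\nabla f_j(x)=R^{-j}y_{i_j(x)}$, and hence $u_j(x)=u_{i_j(x),j}(M)$. By Lemma
\ref{cells} b), if $\#I=m\le d$, then any given indices $i_j$ satisfy
\begin{equation}\label{cell}
\vol\{x\in X:i_j(x)=i_j\ \forall\,j\in I\}
\lesssim\eta^{m-1}\omega_I\big((u_{i_j,j}(M))_{j\in I}\big).
\end{equation}

\emph{Step 2: Types.}
For $z\in\Sp$, let $r_\alpha$ be the least integer power of two with
$r_\alpha\ge\max\{\|\Pi_\alpha z\|,t_*\}$. Let $J$ consist of the first $d+1$
indices $j$ for which $R^jz$ is steep. We call $((r_\alpha),J)$ the type of
$z$, and the type of $x\in X$ is that of $u_0(x)$.

Fix a type, and let $\mc Z\subset\Sp$ be the set of all vectors of this type.
Let $t_1>\dots>t_k$ be the distinct values of the $r_\alpha$ exceeding $t_*$,
so that $t_1\ge d^{-1/2}$ and $k\le d$. Put $t_{k+1}:=t_*$. For $\nu\le k$,
let $L_\nu$ be the sum of the blocks with $r_\alpha\ge t_\nu$, and let
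$m_\nu:=\dim L_\nu$ and $s_\nu:=c_0t_\nu$. The set $\mc Z$ lies within
distance $\sqrt d\,t_{\nu+1}$ of $L_\nu$. Lemma \ref{perturb} applies to
$L_\nu$, $s_\nu$ and every $z\in\mc Z$, with a law of $\gamma$ that does not
depend on $z$.

Let $\mc N_\nu$ be a maximal $s_\nu$-separated subset of $\mc Z$, and define
\[F_\nu(M):=\Big(\sum_{z\in\mc N_\nu}W_J(M,z,s_\nu)^{m_\nu}\Big)^{1/m_\nu}.\]
We abbreviate $t:=t_k$, $s:=s_k$, $m:=m_k$ and $L:=L_k$.

\emph{Step 3: Passing through the scales.}
We claim that
\begin{equation}\label{scales}
\langle F_k\rangle_1\lesssim\bar N\,t^{\,n-1+1/m+1/d^2}.
\end{equation}
The set $\mc N_1$ has bounded size, so Lemma \ref{count} gives
$\langle F_1\rangle_k\lesssim\bar N$. Let $\nu<k$ and
$\lambda:=t_{\nu+1}/t_\nu\le1/2$. Assign each $z'\in\mc N_{\nu+1}$ to a point
$z\in\mc N_\nu$ with $\|z-z'\|\le s_\nu$. Since $\mc Z$ lies within distance
$\lesssim s_{\nu+1}$ of $L_\nu$, each $z$ receives $\lesssim\lambda^{1-m_\nu}$
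points. Apply Lemma \ref{perturb} a) at level $\nu$ to the indicator function
of the tuples within $4s_{\nu+1}$ of $z'$. For every $I\subset J$ with $m_\nu$
elements, we get
\[\E\prod_{j\in I}N_j(\gamma M,z',s_{\nu+1})
\lesssim\lambda^{nm_\nu}\prod_{j\in I}N_j(M,z,s_\nu).\]
Taking the geometric mean over $I$ and using H\"older's inequality, we obtain
\[\E\,W_J(\gamma M,z',s_{\nu+1})^{m_\nu}
\lesssim\lambda^{nm_\nu}W_J(M,z,s_\nu)^{m_\nu}.\]
We sum over $z'$. Since the $m_{\nu+1}$-norm of a sequence is at most its
$m_\nu$-norm, Jensen's inequality yields
\[\E\,F_{\nu+1}(\gamma M)\lesssim\lambda^{n-1+1/m_\nu}F_\nu(M).\]
Here $m_\nu\le m-1$, so $1/m_\nu\ge1/m+1/d^2$. Now \eqref{scales} follows from
$k-1$ applications of \eqref{transfer}.

\emph{Step 4: The volume of one type.}
Let $\Theta:=t^{-12d(d+1)}$. We call a point $x\in X$ of the given type
exceptional if $m=d$ and $\omega_I(u(x))>\Theta$ for some $I\subset J$ with
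$d$ elements. Set $\beta:=1$ if $m<d$, and $\beta:=1-1/(24d^3(d+1))$ if $m=d$.
At points which are not exceptional, all $I\subset J$ with $m$ elements
satisfy $\omega_I\le t^{-1/(2d^2)}\omega_I^\beta$. At exceptional points, we
have $\min_I\omega_I\le\Theta^{-1/6}\omega_*$.

Since $\eta\le s$, for every $x$ of the given type there is $z\in\mc N_k$ such
that all $u_j(x)$ lie within $2s$ of $z$. They also lie within
$\sqrt d\,t_*+\eta\lesssim\eta$ of $L$. Let $\chi_L$ be the indicator function
of the tuples with the latter property. By \eqref{cell}, the points of the
given type which are not exceptional have volume $\lesssim\Phi(M)$, and the
exceptional ones have volume $\lesssim\Psi(M)$, where
\begin{align*}
\Phi&:=t^{-1/(2d^2)}\eta^{m-1}\sum_{z\in\mc N_k}\ \min_{I\subset J,\,\#I=m}
\Sigma_I(\omega_I^\beta\chi_{z,2s}\chi_L),\\
\Psi&:=t^{2d(d+1)}\eta^n\sum_{z\in\mc N_k}\Sigma_J(\omega_*\chi_{z,2s})
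\quad\text{if }m=d,
\end{align*}
and $\Psi:=0$ if $m<d$.

The points of $\Sp$ within $2s$ of $z$ and within distance $\lesssim\eta$ of
$L$ have measure $\lesssim s^{m-1}\eta^{d-m}$. So Lemma \ref{integrals} a)
gives
\[\int\omega_I^\beta\chi_{z,2s}\chi_L\lesssim s^{m-1}\eta^{d-m}\eta^{n(m-1)}.\]
For each $z$, choose $I$ with $\prod_{j\in I}N_j(M,z,s)\le W_J(M,z,s)^m$.
Lemma \ref{perturb} a) and $s\asymp t$ then yield
\[\E\,\Phi(\gamma M)\lesssim t^{-1/(2d^2)}\,t^{m-1-nm}\,\eta^{nm}F_k(M)^m.\]
If $m=d$, then Lemma \ref{integrals} b) and Lemma \ref{perturb} b), with the
matrix $\gamma$ specified there, yield
\[\E\,\Psi(\gamma M)\lesssim t^{d(d+1)-nd}\,\eta^{n(d+1)}
\sum_{z\in\mc N_k}W_J(M,z,s)^{d+1}\le\big(\eta^nF_k(M)\big)^{d+1}.\]
From Jensen's inequality, \eqref{transfer} and \eqref{scales}, we conclude
that
\begin{equation}\label{type}
\big\langle\Phi^{1/m}+\Psi^{1/(d+1)}\big\rangle_0
\lesssim\bar N\eta^n\,t^{1/(2d^2)}.
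\end{equation}

\emph{Step 5: Summation.}
Subsets of $B$ have volume at most one, so each such volume is bounded by its
roots. For every test system, we therefore have
\[1\lesssim\vol X\lesssim\sum_{\text{types}}
\big(\Phi^{1/m}+\Psi^{1/(d+1)}\big)(M).\]
There are $\lesssim(a+2)^d$ types with $t=2^{-a}$. Integrating over the test
systems and using \eqref{type}, we arrive at
\[1\lesssim\bar N\eta^n\sum_{a\ge0}(a+2)^d2^{-a/(2d^2)}
\lesssim\bar N\delta^{n/2}.\qedhere\]
\end{proof}

\section{The optimal error}

An accurate invariant polytope must be almost flat above each facet of $X^*$.
The counting argument can then be repeated in a small cap around the normal
of one facet.

\begin{proposition}\label{accuracy}
If $\Delta\in(0,\infty)$ and $\err_A(C,V)\le\Delta$ for all test systems, then
\[\Delta\gtrsim K^2\delta^{-3/2}N^{-1/n}.\]
\end{proposition}

\begin{proof}
With $\rho:=2q\delta\Delta/\Lambda$, the claim is equivalent to
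\begin{equation}\label{goal}
\bar N\rho^n\delta^{n/2}\gtrsim1.
\end{equation}
By Proposition \ref{existence}, we may assume that $\rho$ is below a small
constant.

\emph{Step 1: A facet normal of $X^*$.}
By Lemma \ref{position}, the equations
\[w_g^TR^kz_g=0,\quad k=0,\dots,d-2,\]
define a unit vector $z_g$ up to sign, and we choose it to depend smoothly on
$g$ near $\Id$. The same lemma shows that $w^TR^kz_{\Id}\ne0$ for
$d-1\le k<q$. Moreover, $z_{\Id}$ lies in no proper sum of blocks, since the
projections of $R^{-k}w$, $0\le k\le d-2$, span every such sum. For small
$\eps$, continuity and \eqref{steep} give constants $r_\alpha\le1$ and a set
$J$ of $d+1$ indices such that all $g\in\Omega_1$ have the following
properties.
\begin{itemize}
\item[i)] We have $r_\alpha/4\le\|\Pi_\alpha z_g\|\le r_\alpha$ for all
$\alpha$.
\item[ii)] We have $|w_g^TR^kz_g|\gtrsim1$ for $d-1\le k<q$.
\item[iii)] The vector $R^jz_g$ is steep for $j\in J$.
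\item[iv)] If $s\le1$ and $\|\gamma-\Id\|\le\eps s$, then
$\|z_{\gamma g}-z_g\|\le s$.
\end{itemize}

\emph{Step 2: The polytope above this facet.}
Fix a test system, write $z:=z_g$, and let $P$ and $Z$ be the images of
$Q_{A,b^*}$ and $X^*$ under $\Lambda^{-1}(1-\ell^q)M^{-T}$. The function
$e:=\sigma_P-\sigma_Z$ is nonnegative. Invariance of $Q_{A,b^*}$ and
$X^*=CX^*+V$ imply $e(y)\ge\ell e(Ry)$, and hence
\begin{equation}\label{harnack}
\ell^qe(R^iy)\le e(R^jy)\quad\forall\,i,j\in\Z_q,\ y\in\R^d.
\end{equation}
Since $w^Tg^{-1}z=0$, the vector $M^{-1}z=U^Tg^{-1}z$ has norm at most two.
Thus $e(z)\le\rho$, and $e(R^jz)\le2^q\rho$ for all $j$.

By \eqref{zonotope}, there are numbers $\ell_{jk}\in[\ell^q,1]$ with
$\sigma_Z(R^jy)=\sum_{k=0}^{q-1}\ell_{jk}|w_g^TR^ky|$. For $\xi\in z^\perp$,
define the convex function
\[\phi_j(\xi):=\sigma_P(R^j(z+\xi))
-\sum_{k=d-1}^{q-1}\ell_{jk}\sign(w_g^TR^kz)\,w_g^TR^k(z+\xi).\]
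It satisfies
\begin{equation}\label{split}
\phi_j(\xi)\ge e(R^j(z+\xi))+\sum_{k=0}^{d-2}\ell_{jk}|w_g^TR^k\xi|.
\end{equation}
By ii), there is a constant $c_2$ such that equality holds for
$\|\xi\|\le c_2$. In view of \eqref{harnack}, we have
$\ell^q\phi_i(\xi)\le\phi_j(\xi)$ for these $\xi$, and
$\phi_j(0)\le2^q\rho$. The vectors $R^{-k}w_g$, $0\le k\le d-2$, form a basis
of $z^\perp$, so \eqref{split} also gives a constant $c_3$ with
$\phi_j(\xi)\ge4c_3\|\xi\|$ for all $\xi\in z^\perp$.

Let $B$ be the ball of radius $c_3$ about the origin, and define
\[f_j(x):=\max_{\xi\in z^\perp}\big((z+\xi)^Tx-\phi_j(\xi)\big),
\quad x\in2B.\]
Since $\xi^Tx\le\phi_j(\xi)/2$, the maximum exists. Comparison with $\xi=0$
shows that every maximizer satisfies $\phi_j(\xi)\le2^{q+1}\rho$. In
particular, $\|\xi\|\lesssim\rho$, and $\|\xi\|\le c_2$ because $\rho$ is
small. Inserting this $\xi$ into the definition of $f_i$, we find
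\[f_j(x)-f_i(x)\le(\ell^{-q}-1)\phi_j(\xi)\lesssim\rho\delta.\]

Where $f_j$ is differentiable, the maximizer $\xi$ is unique and
$\nabla f_j(x)=z+\xi$. Then $R^j(z+\xi)$ is a facet normal of the
full-dimensional polytope $P$. Otherwise, it would lie in the relative
interior of a normal cone of dimension at least two, on which $\sigma_P$ is
linear. The function $\phi_j$ would then be affine on a segment with midpoint
$\xi$, contradicting uniqueness. So there is an index $i$ with
$[\nabla f_j(x)]=u_{i,j}(M)$, and this index determines
$\nabla f_j(x)\in z+z^\perp$.

\emph{Step 3: Counting.}
Choose $s\asymp\rho$, independent of $(g,U)$, such that all directions
$[\nabla f_j(x)]$ lie within $s$ of $z$. As $\rho$ is small, the gradients
have norms in $[1,2]$, and $s\le c_0\min r_\alpha$. We have
$N_j(M,z_g,s)\ge1$ for every test system, so iii) and Lemma \ref{count} give
$\bar N\rho^n\gtrsim1$. In proving \eqref{goal}, we may therefore assume that
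$\delta$ is below a small constant.

Apply Lemma \ref{cells} with $\bar y=z$ and a constant multiple of $\rho$. On
half of $B$, the tuple of the directions $[\nabla f_j]$ has diameter at most
$\eta\asymp\rho\sqrt\delta$. By part b) of the lemma, the points which produce
a given tuple of indices $(i_j)_{j\in J}$ have volume
\[\lesssim(\rho\delta/\eta)^n\min_I\omega_I\lesssim\delta^{n/2}\omega_*.\]
Hence every test system satisfies
\[1\lesssim\Phi(g,U):=\delta^{n/2}\,\Sigma_J(\omega_*\chi_{z_g,s})(M).\]
Let $\gamma:=\Id+\eps sG$ and $g\in\Omega_1$. By iv), we have
$\chi_{z_{\gamma g},s}\le\chi_{z_g,2s}$. By i), Lemma \ref{perturb} b) applies
with $t\asymp1$, and together with Lemma \ref{integrals} b), it gives
\[\E\,\Phi(\gamma g,U)\lesssim\delta^{n/2}(\eta/s)^{nd}\,W_J(M,z_g,s)^{d+1}
\asymp\big(\delta^{n/2}W_J(M,z_g,s)\big)^{d+1}.\]
Jensen's inequality, \eqref{transfer}, iii) and Lemma \ref{count} now yield
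\[1\lesssim\big\langle\Phi^{1/(d+1)}\big\rangle_0
\lesssim\delta^{n/2}\sum_{j\in J}\big\langle N_j(M,z_g,s)\big\rangle_1
\lesssim\delta^{n/2}\bar N\rho^n,\]
which is \eqref{goal}.
\end{proof}

The two lower bounds match Theorem \ref{upper} in all of $N$, $\ell$ and $K$.

\begin{theorem}\label{main}
For every $d\ge2$ and $K_0>1$, there are $c,c'>0$ such that the following
statements hold for all $\ell\in[1/2,1)$ and $K\ge K_0$.
\begin{itemize}
\item[a)] If a facet matrix $A$ has $N<c\,(K/\sqrt{1-\ell})^{d-1}$ rows, then
some system in $\mc S(\ell,K)$ has no invariant polytope in $\mc G_A$. In
particular, $\mc E_N(\ell,K)=\infty$ for such $N$.
\item[b)] If $N\ge c'(K/\sqrt{1-\ell})^{d-1}$, then
\[\frac{c\,K^2}{(1-\ell)^{3/2}}\,N^{-1/(d-1)}\le\mc E_N(\ell,K)
\le\frac{c'K^2}{(1-\ell)^{3/2}}\,N^{-1/(d-1)}.\]
\end{itemize}
\end{theorem}

\begin{proof}
The test systems belong to $\mc S(\ell,K)$, and $\Lambda\asymp K$. So part a)
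follows from Proposition \ref{existence}, and the lower bound in part b)
follows from Proposition \ref{accuracy}.

For the upper bound, a maximal separated subset of $\Sp$ provides a facet
matrix with at most $N$ rows and $h_A\lesssim N^{-1/n}$. If $c'$ is large,
then $K^2h_A^2\le\delta$, so the number $\mu$ from Theorem \ref{upper}
satisfies
\[\mu\le(1-\delta)(1+\delta/2)\le1-\delta/2.\]
That theorem gives $\err_A(C,V)\lesssim K^2\delta^{-3/2}N^{-1/n}$ for all
$(C,V)\in\mc S(\ell,K)$.
\end{proof}

\begin{remark}
a) The lower bounds use only systems with a scalar input. By
\eqref{zonotope}, the set $X^*$ is then a zonotope with $q$ generators. It is
thus an invariant polytope with at most $2\binom{q}{d-1}$ facets, whatever the
values of $\ell$ and $K$.

b) The perturbations $\gamma$ are not orthogonal, which is why the constants
depend on $K_0$. We have not determined the corresponding orders for $K=1$ in
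general fixed dimension, nor the limit in Theorem \ref{high} for
$\ell>1/\sqrt2$. The upper bounds from Theorem \ref{upper} hold in these cases
as well.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Anderson} T.W. Anderson. \emph{An Introduction to Multivariate
Statistical Analysis}. Wiley, third edition, 2003.

\bibitem{Delarue} F. Delarue and F. Lagouti\`ere. Probabilistic analysis of
the upwind scheme for transport equations. \emph{Arch. Ration. Mech. Anal.},
199:229--268, 2011.

\bibitem{Dmitriev} N. Dmitriev and E. Dynkin. On characteristic roots of
stochastic matrices. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 10:167--184, 1946.

\bibitem{EGR} A. Ernst, L. Gr\"une, and J. Rieger. A linear programming
approach to approximating the infinite time reachable set of strictly stable
linear control systems. arXiv:1902.05239, 2019.

\bibitem{Houska24} B. Houska, M.A. M\"uller, and M.E. Villanueva. Polyhedral
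control design: theory and methods. arXiv:2412.13082, 2024.

\bibitem{Houska26} B. Houska, M.A. M\"uller, and M.E. Villanueva. On universal
Minkowski classes of polytopes: theory and applications. arXiv:2610.41966,
2026.

\bibitem{Kolmanovsky} I. Kolmanovsky and E.G. Gilbert. Theory and computation
of disturbance invariant sets for discrete-time linear systems.
\emph{Math. Probl. Eng.}, 4(4):317--367, 1998.

\bibitem{Rakovic05} S.V. Rakovi\'c, E.C. Kerrigan, K.I. Kouramas, and D.Q.
Mayne. Invariant approximations of the minimal robust positively invariant
set. \emph{IEEE Trans. Automat. Control}, 50(3):406--410, 2005.

\bibitem{Rakovic13} S.V. Rakovi\'c, B. Kouvaritakis, and M. Cannon.
Equi-normalization and exact scaling dynamics in homothetic tube model
predictive control. \emph{Systems Control Lett.}, 62(2):209--217, 2013.

\bibitem{Safaryan} M. Safaryan, E. Shulgin, and P. Richt\'arik. Uncertainty
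principle for communication compression in distributed and federated learning
and the search for an optimal compressor. arXiv:2002.08958, 2020.

\bibitem{Tao} T. Tao. An uncertainty principle for cyclic groups of prime
order. \emph{Math. Res. Lett.}, 12(1):121--127, 2005.

\bibitem{Trodden} P. Trodden. A one-step approach to computing a polytopic
robust positively invariant set. \emph{IEEE Trans. Automat. Control},
61(12):4100--4105, 2016.

\bibitem{Verbeken} B.F. Verbeken and V. Ginis. A proof of the Karpelevi\v{c}
theorem via invariant polygons. arXiv:2609.26058, 2026.

\bibitem{Wyner} A.D. Wyner. Random packings and coverings of the unit
$n$-sphere. \emph{Bell System Tech. J.}, 46:2111--2118, 1967.

\end{thebibliography}
\end{document}
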